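# Near-optimal design of consensus networks from a nearly logarithmic number of disturbance channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the choice of $m$ nonnegative weights that minimize $\operatorname{trace}(\Sigma M^\dagger)$ plus a separable convex cost, where $M$ is a weighted sum of positive semidefinite $n\times n$ matrices. Growing resistive consensus networks and A-optimal experimental design are instances. The trace is a sum over $n$ disturbance channels. We show that $O((\varepsilon^{-2}+\log\log m)\log(m/\varepsilon))$ Gaussian channels suffice to find, with probability $9/10$, a design whose objective is within a factor $1+\varepsilon$ of optimal. The bound does not depend on $n$ or on conditioning, and the covariance $\Sigma$ need not be known. Each channel is used once, in a convex program that we assume is solved exactly. For small $\varepsilon$ and networks that are large compared with $1/\varepsilon$, every method that sees $\Sigma$ only through Gaussian channels needs $\Omega(\varepsilon^{-2}\log m)$ of them. In that range our bound is optimal up to the $\log\log m$ term. The usual sample average can have a polynomially suboptimal minimizer even with polynomially many channels.**

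***Index Terms*— A-optimal design, consensus networks, distributed optimization, $\mathcal H_2$ norm, proximal methods, randomized trace estimation, sample complexity.**

## I. Introduction

This paper concerns design problems whose performance measure is the trace of a weighted inverse. Such measures describe noise amplification in consensus networks [1], [2], total effective resistance [3], and estimation variance in experimental design [4]. Evaluating one of them exactly takes a linear solve for each column of $\Sigma^{1/2}$, and this becomes expensive in large systems.

Hassan-Moghaddam and Jovanović [1] use this sum to distribute the design of a consensus network. They assign each of the $n$ columns, or disturbance channels, to its own agent and couple the agents through a primal-dual flow. We ask how many channels the design actually requires.

For a fixed design, the answer is known. A few random probes estimate the trace [5], [6], and $O(\varepsilon^{-2}\log m)$ probes estimate all of its partial derivatives by the sketching argument of [7]. It is therefore common to draw probes once and minimize the resulting sample average [8], [9]. However, the minimizer depends on the probes, so estimates for a fixed design do not apply to it.

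Existing guarantees pay for this dependence. Approximating $\Sigma$ spectrally handles all designs at once, but takes order $n/\varepsilon^2$ samples [10]. The low-rank estimators of [11] rely on spectral decay. The closest work known to us is that of Saibaba and Ipsen [12], whose sampling bounds for trace minimization depend on the metric complexity of the parameter set and on norms of the matrices. Stochastic mirror descent [13] has logarithmic dependence on $m$ when partial derivatives are bounded. Here they blow up as weights approach zero, and the resulting bounds are polynomial in $m$.

We prove that $O((\varepsilon^{-2}+\log\log m)\log(m/\varepsilon))$ Gaussian channels suffice, for nonnegative weights and separable convex costs. We also prove a lower bound of $\Omega(\varepsilon^{-2}\log m)$ for small $\varepsilon$ and large enough networks. The main observation is that a design which adapts to a random channel can be replaced by a fixed design, at an extra cost controlled by entropy. A first pass then leaves only a cheap but unknown set of missing weights. A second pass, with a proximal term that steepens over time, removes them.

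The proximal steps are of the Bregman type studied in [14], [15]. The use of linear test functions in Section III comes from the Gaussian projection in Banach space theory [16], and the use of entropy to bound selection bias is as in [17]. The lower bound follows the approach used for Gaussian graphical models in [18].

Section II states the problem. Section III proves the averaging inequalities, and Section IV presents the algorithm and its guarantee. Section V describes distributed implementation, Section VI gives the lower bound and an example, and Section VII concludes.

## II. Problem formulation

We consider the problem

$$\underset{x\in\mathbb R^m,\ x\ge0}{\text{minimize}}\quad F(x):=J(x)+\|x\|_1, \tag{1}$$

where

$$J(x):=\operatorname{trace}\big(\Sigma M(x)^\dagger\big),\qquad M(x):=A_0+\sum_{e=1}^m\omega_e(x_e)A_e .$$

We set $J(x)=\infty$ if the range of $\Sigma$ is not contained in that of $M(x)$. The variable $x_e$ is the amount spent on component $e$, and $\omega_e(x_e)$ is the weight that it buys.

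*Assumption 1:* The matrices $\Sigma\neq0$ and $A_0,\dots,A_m\in\mathbb R^{n\times n}$ are positive semidefinite, and $m\ge3$. Each $\omega_e:[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing. The function $F$ is finite somewhere.

The cost of a single channel $b\in\mathbb R^n$ is

$$f_b(x):=\sup_\phi\ \big\{2b^T\phi-\phi^TM(x)\phi\big\}, \tag{2}$$

which equals $b^TM(x)^\dagger b$ when finite. If $b\sim\mathcal N(0,\Sigma)$, then $J=\mathbb E f_b$. Both $f_b$ and $J$ are convex, lower semicontinuous, and nonincreasing in every coordinate.

Problem (1) has a minimizer $x^\star$, with value $F^\star>0$. If all entries of $x$ are positive, concavity gives $M(x)\succeq cM(x^\star)$ for some $c>0$. Hence $J(x)$ is finite, and so is $f_b(x)$ almost surely.

An algorithm knows $A_0,\dots,A_m$ and $\omega_1,\dots,\omega_m$. It sees $\Sigma$ only through $N$ independent channels drawn from $\mathcal N(0,\Sigma)$.

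### A. Motivating application

Let $L_p$ be the Laplacian of a plant network, let $E_e$ be the incidence vector of candidate edge $e$, and let $R\succ0$ be a control weight. For edge weights $k\ge0$ that give a connected closed loop, the problem in [1], [2] is to minimize

$$\operatorname{trace}\Big(\big(L_p+\textstyle\sum_e k_eE_eE_e^T\big)^\dagger(I+L_pRL_p)\Big)+\sum_e\big(E_e^TRE_e+\gamma\big)k_e . \tag{3}$$

Here $\gamma\ge0$ is the sparsity parameter. This is (1) with

$$A_0=L_p,\quad A_e=E_eE_e^T,\quad \omega_e(x_e)=\frac{x_e}{E_e^TRE_e+\gamma},\quad \Sigma=I-\tfrac1n\mathbb 1\mathbb 1^T+L_pRL_p .$$

Objective (3) represents the regularized squared $\mathcal H_2$ norm up to an additive constant. Our relative errors refer to (3) itself.

More generally, suppose that weight $k_e$ has cost $g_e(k_e)\in[0,\infty]$, where $g_e$ is closed, convex, nondecreasing, zero at the origin, and not identically zero. Taking $\omega_e(x_e)=\max\{k:g_e(k)\le x_e\}$ gives (1). This includes upper bounds on weights and prescribed sparsity patterns. It also includes $\ell_1$-regularized Bayesian A-optimal design [9], where $A_0$ is the prior precision and $A_e$ is the information supplied by sensor $e$.

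### B. Background

*1) Proximal inequalities:* Suppose that $y$ minimizes $h+P$ over a convex set $\mathcal B$, where $h$ and $P$ are convex and $P$ is differentiable at $y$. Then

$$h(y)\le h(z)+\langle\nabla P(y),z-y\rangle\qquad\text{for all }z\in\mathcal B. \tag{4}$$

For $y\ge0$ and $x>0$, define

$$\mathrm{KL}(y,x):=\sum_e\big(y_e\log(y_e/x_e)-y_e+x_e\big).$$

If $P=\rho\,\mathrm{KL}(\cdot,x)$ with $\rho>0$, and $y>0$, then (4) becomes the three-point inequality [14],

$$h(y)+\rho\,\mathrm{KL}(y,x)\le h(z)+\rho\big(\mathrm{KL}(z,x)-\mathrm{KL}(z,y)\big). \tag{5}$$

*2) Fano's inequality:* Let $H$ be uniform on a finite set. Suppose that, for every $H$, the law of the data has relative entropy at most $\mathcal I$ from one fixed law. If a possibly randomized procedure returns a list containing at most a fraction $\pi<1$ of the set, then [19]

$$\mathbb P(H\text{ is on the list})\le\frac{\mathcal I+\log2}{\log(1/\pi)}. \tag{6}$$

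## III. Averaging over channels

Write $b=S\xi$, where $SS^T=\Sigma$ and $\xi\sim\mathcal N(0,I)$. For a bounded nonnegative random variable $Y=Y(\xi)$, define

$$\overline Y:=\big\|\mathbb E[Y\xi\xi^T]\big\|_2=\max_{\|v\|_2=1}\mathbb E\big[Y\,(v^T\xi)^2\big].$$

We apply this operation to vectors entrywise. For constants $w,u\ge0$, we have $\overline{w+Y}=w+\overline Y$, and $Y\le u$ implies $\overline Y\le u$.

The first lemma replaces a design that depends on the channel by one that does not.

*Lemma 1:* Let Assumption 1 hold. Every bounded measurable $y(\xi)\in\mathbb R^m_+$ satisfies

$$J(\overline y)\le\mathbb E\, f_b(y(\xi)).$$

*Proof:* For a unit vector $v$, the variable $(v^T\xi)^2$ is a probability density with respect to the law of $\xi$. Jensen's inequality and monotonicity give

$$\mathbb E\big[\omega_e(y_e)(v^T\xi)^2\big]\le\omega_e(\overline y_e).$$

Thus $\mathbb E[\omega_e(y_e)\xi\xi^T]\preceq\omega_e(\overline y_e)I$.

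Fix a matrix $\Phi$ and take $\phi=\Phi\xi$ in (2). Since $\Phi^TA_e\Phi\succeq0$ for every $e$,

$$\mathbb E f_b(y)\ge2\operatorname{trace}(S^T\Phi)-\operatorname{trace}\big(\Phi^TM(\overline y)\Phi\big).$$

The supremum of the right-hand side over $\Phi$ is $J(\overline y)$. ■

The second lemma bounds the cost of this replacement.

*Lemma 2:* Let $Y=Y(\xi)$ be bounded and nonnegative, and let $x>0$ be a scalar.

(a) For $0<s\le1/4$,

$$\overline Y\le(1+3s)\,x+\frac1s\,\mathbb E\,\mathrm{KL}(Y,x).$$

(b) If $Y\ge x$, $\overline Y>12x$, and $0<\theta\le1$, then

$$\overline Y\,\big(\overline Y/x\big)^\theta\le\frac{96}{\theta}\,\mathbb E\Big[Y\big((Y/x)^\theta-1\big)\Big].$$

*Proof:* The Fenchel–Young inequality gives $YZ\le\mathrm{KL}(Y,x)+x(e^Z-1)$ for every real $Z$. Take $Z=s(v^T\xi)^2$ with $\|v\|_2=1$. Part (a) follows because

$$\mathbb E e^Z=(1-2s)^{-1/2}\le1+s+3s^2\qquad\text{for }0<s\le1/4 .$$

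For (b), put $t=\overline Y/12>x$, and apply (a) with $s=1/4$ and $t$ in place of $x$. Since $\mathrm{KL}(Y,t)\le Y\log_+(Y/t)+t$, we obtain

$$\overline Y\le6t+4\,\mathbb E[Y\log_+(Y/t)],$$

and hence $\overline Y\le8\,\mathbb E[Y\log_+(Y/t)]$. Moreover,

$$(t/x)^\theta\log_+(Y/t)\le\frac{\big((Y/x)^\theta-(t/x)^\theta\big)_+}{\theta}\le\frac{(Y/x)^\theta-1}{\theta}.$$

Combining these bounds with $(\overline Y/x)^\theta\le12\,(t/x)^\theta$ proves (b). ■

## IV. Incremental proximal method

Fix $\varepsilon\in(0,1)$ and set

$$s=\frac{\varepsilon}{240},\qquad\kappa=2\cdot10^4(m+50),\qquad\Lambda=4\kappa m,$$

$$\ell=\log\frac{10^4\Lambda\kappa m}{s},\qquad T=\Big\lceil\frac{220\,\ell}{s^2}\Big\rceil,\qquad\alpha=\frac1{2400}.$$

In particular, $\ell=O(\log(m/\varepsilon))$. For $z\ge0$ and $x>0$, define

$$\Psi_\theta(z,x):=\sum_e z_e\,(z_e/x_e)^\theta .$$

Every minimization below uses a fresh channel.

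**Scale.** Draw $b$ and set

$$u=2\cdot10^4\min_{\tau\ge0}\{f_b(\tau\mathbb 1)+m\tau\},\qquad\nu=ue^{-\ell},\qquad\mathcal B=[0,u]^m .$$

**First stage.** Start from $x^1=\nu\mathbb 1$. For $t=1,\dots,T$, draw $b_t$ and compute

$$x^{t+1}=\underset{y\in\mathcal B}{\operatorname{argmin}}\ \Big\{f_{b_t}(y)+\|y\|_1+\frac{220}{s}\,\mathrm{KL}(y,x^t)\Big\}. \tag{7}$$

Then set $w=\frac{1+3s}{T}\sum_{t=1}^Tx^t$.

**Second stage.** Start from this $w$, with $x=\nu\mathbb 1$, $\theta=1/\ell$, and $\lambda=80$. While $\lambda<\Lambda$, draw $b$, put $\beta=\theta/400$, and compute

$$y=\underset{y\in\mathcal B}{\operatorname{argmin}}\ \Big\{f_b(w+y)+\frac\lambda\beta\big(\Psi_\theta(y,x)-(1+\theta)\|y\|_1\big)\Big\}. \tag{8}$$

Then update simultaneously

$$\begin{aligned}w^+&=w+12\beta x,& x^+&=\max\{e^{-4\alpha}y,\ \nu\mathbb 1\},\\ \theta^+&=\min\{(1+\alpha/\ell)\theta,\ 1\},&\lambda^+&=e^{\alpha\theta}\lambda .\end{aligned} \tag{9}$$

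**Output.** Return $\hat x=w+\dfrac{\varepsilon u}{2\kappa m}\,\mathbb 1$.

The objectives in (7) and (8) are strictly convex and lower semicontinuous, so their minimizers exist and are unique. Because $f_b$ is nonincreasing, these minimizers satisfy $x^{t+1}\ge e^{-s/220}x^t>0$ and $y\ge x$, respectively.

### Performance guarantee

*Theorem 1:* Let Assumption 1 hold and let $\varepsilon\in(0,1)$. The algorithm uses

$$N=O\big((\varepsilon^{-2}+\log\log m)\log(m/\varepsilon)\big)$$

channels, with an absolute implied constant. With probability at least $9/10$, its output satisfies $F(\hat x)\le(1+\varepsilon)F^\star$.

The proof tracks a *correction* $z\in\mathcal B$ for which $w+z$ is nearly optimal. This vector depends on $\Sigma$, and the algorithm never computes it. Even a cheap correction may be essential, as when it contains the only useful edge across a cut. The second stage raises the price of $z$ until the constant added to the output dominates it.

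Propositions 1 and 2 are conditional on a value of $u$ that satisfies

$$F^\star\le u\le\kappa F^\star . \tag{10}$$

This implies $x^\star\in\mathcal B$ and

$$m\nu\le\frac{sF^\star}{10^4\Lambda}. \tag{11}$$

*Proposition 1:* After the first stage there is a vector $z\in\mathcal B$, determined by $\Sigma$ and the channels drawn so far, such that

$$\mathbb E\big[J(w+z)+\|w\|_1+220\|z\|_1\big]\le(1+5s)F^\star .$$

*Proof:* Apply (5) to (7), comparing with $x^\star$, and sum over $t$. Since $\mathrm{KL}(x^\star,\nu\mathbb 1)\le\ell F^\star+m\nu$, the choice of $T$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\Big[f_{b_t}(x^{t+1})+\|x^{t+1}\|_1+\frac{220}s\mathrm{KL}(x^{t+1},x^t)\Big]\le(1+s)F^\star+m\nu . \tag{12}$$

Let $\mathbb E_t$ denote expectation over $b_t$ given the past. Let $\overline y^{\,t}$ be the average of $x^{t+1}$ defined in Section III, taken with respect to $\mathbb E_t$. Put

$$z=\frac1T\sum_{t=1}^T\big(\overline y^{\,t}-(1+3s)x^t\big)_+\in\mathcal B .$$

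Then $w+z\ge\frac1T\sum_t\overline y^{\,t}$. Monotonicity and convexity of $J$, together with Lemmas 1 and 2(a), yield

$$J(w+z)\le\frac1T\sum_t\mathbb E_tf_{b_t}(x^{t+1}),\qquad\|z\|_1\le\frac1{sT}\sum_t\mathbb E_t\mathrm{KL}(x^{t+1},x^t).$$

In addition,

$$\|w\|_1\le(1+3s)\Big(\frac1T\sum_t\|x^{t+1}\|_1+m\nu\Big).$$

By (12), the expectation in the statement is at most $(1+3s)((1+s)F^\star+2m\nu)$. The claim follows from (11). ■

For the second stage, we use the Lyapunov function

$$V:=J(w+z)+\|w\|_1+\lambda\Big(\Psi_\theta(z,x)+\frac\theta2\|x\|_1\Big).$$

*Proposition 2:* Fix a state of the second stage and a vector $z\in\mathcal B$ with $V<\infty$. There is a vector $z^+\in\mathcal B$, independent of the next channel, for which the updated value $V^+$ satisfies

$$\mathbb E\,V^+\le V+\frac{m\nu}{\alpha}\,(\lambda^+-\lambda).$$

*Proof:* Write $\Psi=\Psi_\theta$ and $r_e=y_e/x_e\ge1$, and define

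$$G:=\sum_ey_e(r_e^\theta-1)\ge0 .$$

Let $\tilde z_e=\overline y_e$ if $\overline y_e>12x_e$, and let $\tilde z_e=0$ otherwise. We take

$$z^+=(1-\beta)z+\beta\tilde z\in\mathcal B$$

and bound the terms of $V^+$ in three groups.

*1) Performance.* Inequality (4), applied to (8), gives

$$\beta f_b(w+y)\le\beta f_b(w+z)+\lambda(1+\theta)\sum_e(r_e^\theta-1)(z_e-y_e).$$

Convexity gives $z_e(z_e/y_e)^\theta\ge y_e+(1+\theta)(z_e-y_e)$. Therefore,

$$\Psi(z,x)-\Psi(z,y)=\sum_ez_e(z_e/y_e)^\theta(r_e^\theta-1)\ge G+(1+\theta)\sum_e(r_e^\theta-1)(z_e-y_e).$$

Since $\overline y\le12x+\tilde z$, we have

$$w^++z^+\ge(1-\beta)(w+z)+\beta(w+\overline y).$$

Lemma 1 gives $J(w+\overline y)\le\mathbb Ef_b(w+y)$. Combining these inequalities with monotonicity and convexity of $J$ yields

$$J(w^++z^+)\le J(w+z)+\lambda\big(\Psi(z,x)-\mathbb E\Psi(z,y)-\mathbb EG\big). \tag{13}$$

*2) Price of the correction.* Lemma 2(b) and $y\ge x$ give

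$$\Psi(\tilde z,y)\le\Psi(\tilde z,x)\le(96/\theta)\,\mathbb EG .$$

By convexity of $\Psi$ in its first argument,

$$\Psi(z^+,y)\le(1-\beta)\Psi(z,y)+0.24\,\mathbb EG .$$

Three further changes affect this term.

- Replacing $y$ by $x^+$ multiplies it by at most $e^{4\alpha\theta}$.
- Replacing $\theta$ by $\theta^+$ multiplies it by at most $e^{\alpha\theta}$, because $z_e^+/x_e^+\le u/\nu=e^\ell$ and $0\le\theta^+-\theta\le\alpha\theta/\ell$.
- Replacing $\lambda$ by $\lambda^+$ contributes a factor $e^{\alpha\theta}$.

The product of these factors is $e^{6\alpha\theta}=e^\beta$. Since $e^\beta(1-\beta)\le1$ and $0.24\,e^\beta\le1/2$,

$$\mathbb E\big[\lambda^+\Psi_{\theta^+}(z^+,x^+)\big]\le\lambda\,\mathbb E\Psi(z,y)+\frac\lambda2\,\mathbb EG. \tag{14}$$

*3) Spending.* We have $y_e(r_e^\theta-1)\ge\theta y_e\log r_e\ge\theta(y_e-x_e)$. Hence

$$\|x^+\|_1\le e^{-4\alpha}\big(\|x\|_1+G/\theta\big)+m\nu .$$

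Also $\lambda^+\theta^+\le e^{2\alpha}\lambda\theta$, and $\lambda\ge80$ implies

$$12\beta=0.03\,\theta\le\frac{\lambda\theta}{2}\big(1-e^{-2\alpha}\big).$$

It follows that

$$\|w^+\|_1+\frac{\lambda^+\theta^+}2\,\mathbb E\|x^+\|_1\le\|w\|_1+\frac{\lambda\theta}2\|x\|_1+\frac\lambda2\,\mathbb EG+\lambda\theta\,m\nu . \tag{15}$$

Adding (13), (14), and (15), and using $\lambda^+-\lambda\ge\alpha\theta\lambda$, completes the proof. ■

*Proof of Theorem 1:* The schedule for $\theta$ and $\lambda$ is deterministic. The exponent would reach $1$ within $O(\ell\log\ell)$ steps, after which $\lambda$ reaches $\Lambda$ within $O(\ell)$ steps. Thus $N=O(\ell/\varepsilon^2+\ell\log\ell)$, which gives the stated bound.

We next show that (10) holds with probability at least $0.96$. Let $\hat F$ be the minimum in the scale step. Since $x^\star\le F^\star\mathbb 1$, we have $\mathbb Ef_b(F^\star\mathbb 1)\le F^\star$. Markov's inequality gives $\hat F\le(m+50)F^\star$ with probability at least $0.98$.

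For the other direction, put $\tau_0=F^\star/(2m)$. Then $J(\tau_0\mathbb 1)\ge F^\star/2$, and monotonicity gives

$$\hat F\ge\min\{f_b(\tau_0\mathbb 1),\,F^\star/2\}.$$

The ratio $Z=f_b(\tau_0\mathbb 1)/J(\tau_0\mathbb 1)$ is a convex combination of independent $\chi_1^2$ variables. Therefore,

$$\mathbb P(Z\le\delta)\le e^{1/2}\,\mathbb Ee^{-Z/(2\delta)}\le e^{1/2}(1+1/\delta)^{-1/2}\le\sqrt{e\delta}.$$

Taking $\delta=10^{-4}$ shows that $u\ge F^\star$ with probability at least $0.98$.

Now condition on a value of $u$ satisfying (10), and start the second stage with the correction from Proposition 1. Initially $\theta=1/\ell$ and $x=\nu\mathbb 1$, so $\Psi_\theta(z,x)\le e\|z\|_1$. Since $80e<220$, the initial value of $\mathbb EV$ is at most $(1+5s)F^\star+40m\nu$.

At termination, $\Lambda\le\lambda\le2\Lambda$. Proposition 2 and (11) then give

$$\mathbb EV\le(1+5s)F^\star+(40+4800\Lambda)\,m\nu\le(1+6s)F^\star .$$

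Convexity gives $\Psi_\theta(z,x)+\theta\|x\|_1\ge(1+\theta)\|z\|_1$. Thus, at termination,

$$V\ge J(w+z)+\|w\|_1+\frac\Lambda2\|z\|_1\ge F(w+z)+\kappa m\|z\|_1 .$$

The nonnegative variable $F(w+z)-F^\star+\kappa m\|z\|_1$ therefore has mean at most $6sF^\star$. With probability at least $0.95$, it is at most $120sF^\star=\varepsilon F^\star/2$.

On that event, every entry of $z$ is at most $\varepsilon u/(2\kappa m)$, so $\hat x\ge w+z$. Consequently,

$$F(\hat x)\le F(w+z)+\frac{\varepsilon u}{2\kappa}\le(1+\varepsilon)F^\star .$$

The overall success probability is at least $0.96\cdot0.95>0.9$. ■

## V. Distributed implementation

### A. One pass along a path

Place $N$ agents on a path and give each one channel. The first agent computes $u$. Each later agent solves (7) or (8) and forwards $u$ and two vectors in $\mathbb R^m$. These are the current iterate and either the running sum or $w$. The last agent returns $\hat x$.

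For problem (3), an agent can generate its channel as

$$b=\big(I-\tfrac1n\mathbb 1\mathbb 1^T\big)\xi+L_pR^{1/2}\xi',$$

with independent standard Gaussian vectors $\xi$ and $\xi'$. The square root of $I+L_pRL_p$ is not needed. Since $m\le n^2$, the $n$ agents of [1] can be replaced by $O((\varepsilon^{-2}+\log\log n)\log(n/\varepsilon))$ agents for a $(1+\varepsilon)$-optimal resistive design.

The theorem counts channels and exact single-channel minimizations, rather than arithmetic operations. Its constants are large and have not been optimized.

### B. Designs with a fixed budget

*Corollary 1:* Let Assumption 1 hold with $A_0=0$ and $\omega_e(x_e)=x_e$, and let

$$J^\star=\min\{J(x):x\ge0,\ \|x\|_1=1\}.$$

With probability at least $9/10$, the output of the algorithm satisfies $J(\hat x/\|\hat x\|_1)\le(1+\varepsilon)^2J^\star$.

*Proof:* Here $J(tx)=J(x)/t$ for $t>0$, so $F^\star=2\sqrt{J^\star}$. Moreover,

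$$2\sqrt{J(\hat x/\|\hat x\|_1)}=2\sqrt{J(\hat x)\|\hat x\|_1}\le F(\hat x).$$

Theorem 1 gives the result. ■

This covers classical approximate A-optimal design [4] and minimization of total effective resistance [3].

## VI. Lower bound and an example

### A. Necessity of logarithmically many channels

Let the plant be a star with $n$ leaves and unit weights. The candidate edges are the $m=\binom n2$ pairs of leaves, each with unit cost. Grounding the hub gives

$$M(x)=I+L_x,$$

where $L_x$ is the Laplacian of the added edges.

*Theorem 2:* Let $0<\varepsilon\le1/600$ and $d=\lfloor1/(600\varepsilon)\rfloor$. Let $n=(d+1)h$ for an integer $h\ge\max\{100,d+1\}$. Consider any possibly randomized method that sees $\Sigma$ only through

$$N\le\tfrac14\,d^2\log h$$

Gaussian channels. For the star network, there is a $\Sigma\succ0$ for which the method attains $F(\hat x)\le(1+\varepsilon)F^\star$ with probability less than $1/2$.

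Since $d\ge1/(1200\varepsilon)$ and $h\ge m^{1/4}$, the threshold is $\Omega(\varepsilon^{-2}\log m)$. For these parameters, Theorem 1 is optimal up to a constant whenever $\varepsilon^{-2}\ge\log\log m$.

*Proof:* Divide the leaves into $d+1$ groups of size $h$. Join each pair of groups by an independent uniform perfect matching. The resulting graph $H$ is $d$-regular and has $K=nd/2$ edges. Let $A_H$ be its adjacency matrix, and set

$$M_H=2I-A_H/d,\qquad\Sigma_H=\tfrac12M_H^2 .$$

Giving every edge of $H$ weight $1/d$ produces $M(x)=M_H$. For any design, write $M=M(x)$ and $\Delta=M-M_H$. Using $\|x\|_1=\frac12\operatorname{trace}(M-I)$, we obtain

$$F(x)=\frac{3n}2+\frac12\operatorname{trace}\big(\Delta M^{-1}\Delta\big). \tag{16}$$

In particular, $F^\star=3n/2$.

We first show that a good design reveals most of $H$. Let $\delta_j$ be the weighted degree of leaf $j$ in $L_x$. Since $M\preceq\operatorname{diag}(1+2\delta_j)$, (16) implies

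$$F(x)-F^\star\ge\frac12\sum_j\rho_j,\qquad\rho_j:=\frac{\sum_i\Delta_{ij}^2}{1+2\delta_j}.$$

Let $\mathcal N_j$ be the neighborhood of $j$ in $H$. Define

$$\hat{\mathcal N}_j=\begin{cases}\{i:x_{ij}\ge1/(2d)\},&\delta_j<2,\\ \emptyset,&\delta_j\ge2.\end{cases}$$

In the first case, each misclassified vertex contributes at least $1/(20d^2)$ to $\rho_j$. In the second, $\rho_j\ge(\delta_j-1)^2/(1+2\delta_j)\ge1/5$, and there are $d$ errors. In both cases $|\hat{\mathcal N}_j\triangle\mathcal N_j|\le20d^2\rho_j$. Hence $F(x)\le(1+\varepsilon)F^\star$ implies

$$\sum_j|\hat{\mathcal N}_j\triangle\mathcal N_j|\le60\,\varepsilon d^2n\le nd/10 . \tag{17}$$

For a given output, list all graphs in the family that satisfy (17). If two graphs are on the list, each has at most $nd/20=K/10$ edges absent from the other. A graph is specified by $K$ choices of a matching partner, so the list has at most $2^Kh^{K/10}$ members. The family has $(h!)^{K/h}\ge(h/e)^K$ members. As $h\ge100$, the fraction on the list is at most

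$$\big(2e\,h^{-9/10}\big)^K\le h^{-K/2}.$$

It remains to bound the information in one channel. The eigenvalues $\sigma_i$ of $A_H/d$ lie in $[-1,1]$ and satisfy $\sum_i\sigma_i^2=n/d$. The relative entropy of $\mathcal N(0,\Sigma_H)$ from $\mathcal N(0,2I)$ is

$$\frac12\sum_i\Big((1-\sigma_i/2)^2-1-2\log(1-\sigma_i/2)\Big)\le\frac38\sum_i\sigma_i^2=\frac{3n}{8d}.$$

Here we used $-\log(1-a)\le a+a^2$ for $|a|\le1/2$. By (6), the success probability, averaged over $H$, is at most

$$\frac{3Nn/(8d)+\log2}{(nd/4)\log h}\le\frac38+\frac{4\log2}{nd\log h}<\frac12 .$$

Some $H$ therefore has success probability below $1/2$. ■

### B. Failure of the sample average

Theorem 1 cannot be obtained by taking an arbitrary minimizer of

$$\hat F_N(x):=\frac1N\sum_{t=1}^Nf_{b_t}(x)+\|x\|_1 .$$

Consider $\mathbb R^{n+1}$ with standard basis $\mathrm e_0,\dots,\mathrm e_n$. Take $A_0=0$, $\omega_e(x_e)=x_e$, the $m=2n$ matrices $(\mathrm e_i\pm\mathrm e_0)(\mathrm e_i\pm\mathrm e_0)^T$ for $1\le i\le n$, and

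$$\Sigma=\operatorname{diag}(n^{3/2},1,\dots,1).$$

*Proposition 3:* Suppose $1\le N\le n^{1/5}$. With probability tending to one as $n\to\infty$, the function $\hat F_N$ has a minimizer $x$ with $F(x)\ge n^{1/4}F^\star$.

*Proof:* Write the two weights associated with $i$ as $p_i(1\pm q_i)/2$, with $p_i\ge0$ and $|q_i|\le1$. For $p>0$, a Schur complement gives

$$f_b(x)=\sum_{i=1}^n\frac{b_i^2}{p_i}+\frac{\big(b_0-\sum_iq_ib_i\big)^2}{\sum_ip_i(1-q_i^2)},$$

with the convention $0/0=0$. Taking $p=\mathbb 1$ and $q=0$ shows that $F^\star\le3n$.

Let $B_i\in\mathbb R^N$ collect coordinate $i$ of the samples, and let $B=[\,B_1\ \cdots\ B_n\,]$. With probability tending to one,

$$BB^T\succeq\tfrac n2I,\qquad\max_{i\ge1}\|B_i\|_2\le\sqrt N\log n,\qquad\|B_0\|_2\le n^{3/4}\sqrt N\log n .$$

These are standard Gaussian estimates [10]. Every entry of $B^T(BB^T)^{-1}B_0$ then has magnitude at most $2n^{-1/20}\log^2n$. For large $n$, the polytope $\{q\in[-1,1]^n:Bq=B_0\}$ is therefore nonempty.

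Choose a vertex $q$ of this polytope and set $p_i=\|B_i\|_2/\sqrt N$. This design minimizes $\hat F_N$, because it minimizes each term $\|B_i\|_2^2/(Np_i)+p_i$ and makes the remaining term zero. At most $N$ entries of $q$ have magnitude below one, so $\sum_ip_i(1-q_i^2)\le N\log n$. Consequently,

$$F(x)\ge\frac{n^{3/2}}{N\log n}\ge3n^{5/4}$$

for large $n$. ■

## VII. Concluding remarks

For nonnegative weights and separable convex costs, the number of Gaussian channels needed to optimize a trace-inverse criterion can be bounded independently of the dimension of the system. At fixed accuracy, the bound is nearly logarithmic in the number of candidate components. A network can thus be designed almost optimally from far too few disturbances to estimate their covariance.

Our upper and lower bounds differ by an additive term of order $\log m\,\log\log m$ in the range covered by Theorem 2. We do not know whether this term is necessary. The analysis also leaves open negative edge weights and regularizers that couple different edges.

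## References

[1] S. Hassan-Moghaddam and M. R. Jovanović, "Distributed proximal augmented Lagrangian method for nonsmooth composite optimization," in *Proc. American Control Conference*, 2018.

[2] S. Hassan-Moghaddam and M. R. Jovanović, "Topology design for stochastically forced consensus networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[3] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Rev.*, vol. 50, no. 1, 2008.

[4] F. Pukelsheim, *Optimal Design of Experiments*. SIAM, 2006.

[5] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Commun. Stat. Simul. Comput.*, vol. 18, no. 3, 1989.

[6] H. Avron and S. Toledo, "Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix," *J. ACM*, vol. 58, no. 2, 2011.

[7] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

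[8] E. Haber, L. Horesh, and L. Tenorio, "Numerical methods for experimental design of large-scale linear ill-posed inverse problems," *Inverse Problems*, vol. 24, no. 5, 2008.

[9] A. Alexanderian, N. Petra, G. Stadler, and O. Ghattas, "A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized $\ell_0$-sparsification," *SIAM J. Sci. Comput.*, vol. 36, no. 5, 2014.

[10] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] E. Herman, A. Alexanderian, and A. K. Saibaba, "Randomization and reweighted $\ell_1$-minimization for A-optimal design of linear inverse problems," arXiv:1906.03791, 2019.

[12] A. K. Saibaba and I. C. F. Ipsen, "Stochastic trace optimization of parameter dependent matrices based on statistical learning theory," arXiv:2508.05764, 2025.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

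[14] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, 1993.

[15] B. Kulis and P. L. Bartlett, "Implicit online learning," in *Proc. International Conference on Machine Learning*, 2010.

[16] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[17] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[18] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *Proc. IEEE International Symposium on Information Theory*, 2010.

[19] J. C. Duchi and M. J. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669, 2013.
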